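\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{sectsty}
\usepackage[hidelinks]{hyperref}
\sectionfont{\scshape\centering\fontsize{11}{14}\selectfont}
\subsectionfont{\scshape\fontsize{11}{14}\selectfont}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathfrak{E}}
\newcommand{\cF}{\mathfrak{F}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\qq}{\mathfrak{q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
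\newcommand{\ord}{\operatorname{ord}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\defeq}{\overset{\mathrm{def}}{=}}

\title{\large\bf ON RESULTANTS AND THE NON-MONOTONICITY OF\\
LOGARITHMIC ENERGY FOR RANDOM MATRICES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of Assiotis's two counterexamples to the dimensional monotonicity of the penalised logarithmic energy of mean spectral distributions. For Gaussian-regularised Bernoulli entries we write the energy as the expected logarithm of a resultant, so that its small-noise growth is an order of vanishing and no eigenvalue perturbation theory is needed. For Wigner matrices with semicircular entries we obtain the energy gap by completing a square.
\end{abstract}

\section{Introduction}

\subsection{Background}

The semicircle law and the circular law each minimise a logarithmic energy with a quadratic penalty \cite{AGZ,SaffTotik}. They are also the limiting spectral distributions of Wigner matrices and of matrices with i.i.d.\ entries. By analogy with the growth of entropy in the central limit theorem, Chafa\"i, Dadoun, and Youssef \cite{CDY} asked whether the penalised energy of the mean spectral distribution decreases with the dimension. They showed that it does for the Gaussian unitary and complex Ginibre ensembles.

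Assiotis \cite{Assiotis} found finite-energy counterexamples in both settings. The i.i.d.\ example is the harder of the two, and his proof of it tracks the eigenvalues of a Bernoulli matrix under a small Gaussian perturbation. In this paper we reprove both of his theorems in full. The main simplification is that the eigenvalues need not be tracked: the energy depends on them only through one polynomial in the entries of two independent copies of the matrix.

We keep the notation of \cite{Assiotis}. If $\mu$ is a probability measure on $\R$ or $\C$ whose second moment $m_2(\mu)=\int|x|^2\mu(\dd x)$ is finite, its energy and penalised energies are
\begin{gather*}
 \cE(\mu)\defeq\iint\log\frac1{|x-y|}\,\mu(\dd x)\mu(\dd y)\in(-\infty,+\infty],\\
 \cF_\R(\mu)\defeq\tfrac12m_2(\mu)+\cE(\mu),\qquad
 \cF_\C(\mu)\defeq m_2(\mu)+\cE(\mu).
\end{gather*}
The semicircle law is $\sigma(\dd x)=\frac1{2\pi}\sqrt{(4-x^2)_+}\,\dd x$, and a standard complex Gaussian has density $\pi^{-1}\ee^{-|z|^2}$ on $\C$. An $n\times n$ matrix $\bA$ with eigenvalues $\lambda_1(\bA),\ldots,\lambda_n(\bA)$, listed with algebraic multiplicity, has spectral distribution $\mu_\bA=\frac1n\sum_j\delta_{\lambda_j(\bA)}$.

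Suppose that the entries of $\bM_n$ are centered with unit variance. Questions~1.1 and~1.2 of \cite{CDY} ask in particular whether $\cF_\R(\E[\mu_{\bM_n/\sqrt n}])$ is non-increasing in $n$ for Wigner matrices, and whether $\cF_\C(\E[\mu_{\bM_n/\sqrt n}])$ is non-increasing in $n$ for matrices with i.i.d.\ entries.

\subsection{Main results}

In the Wigner example, which is \cite[Theorem~1.1]{Assiotis}, the energy rises between dimensions one and two.

\begin{thm}[Assiotis]\label{ThmWigner}
Let $(\mathsf W_{ij})_{i,j\geq1}$ be a symmetric array whose entries with $i\leq j$ are independent with law $\sigma$. The matrices $\bM_n=(\mathsf W_{ij})_{i,j\leq n}$ form a real symmetric Wigner sequence. For every $n\geq1$, the measure $\rho_n=\E[\mu_{\bM_n/\sqrt n}]$ has a bounded density with compact support, finite energy, and $m_2(\rho_n)=1$. Furthermore $\rho_1=\sigma$, $\cF_\R(\rho_1)=3/4$, $\rho_2((2,\infty))>0$, and
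\[
 \cF_\R(\rho_2)-\cF_\R(\rho_1)\geq\frac{\pp_0^3}{2}\left(\frac34-\log2\right)>0,
 \qquad\text{where }\pp_0=\sigma((3/2,2)).
\]
\end{thm}

In the i.i.d.\ example, which is \cite[Theorem~1.2]{Assiotis}, it rises between dimensions two and three.

\begin{thm}[Assiotis]\label{ThmComplex}
Let $\mathsf X$ equal $\sqrt{255}$ with probability $\pp=1/256$ and $-1/\sqrt{255}$ with probability $\qq=1-\pp$, and let $\mathsf G$ be an independent standard complex Gaussian. For $\eps>0$, let $\bM_{n,\eps}$ be an $n\times n$ matrix of independent copies of
\[
 \mathsf Y_\eps=\frac{\mathsf X+\eps\mathsf G}{\sqrt{1+\eps^2}},
\]
and write $\nu_{n,\eps}=\E[\mu_{\bM_{n,\eps}/\sqrt n}]$. The variable $\mathsf Y_\eps$ has mean zero, $\E|\mathsf Y_\eps|^2=1$, a strictly positive real-analytic density, sub-Gaussian tails, and moments of all orders. The energy $\cE(\nu_{n,\eps})$ is finite for all $n\geq1$ and $\eps>0$. Finally, for some $\eps_0>0$,
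\[
 \cF_\C(\nu_{3,\eps})>\cF_\C(\nu_{2,\eps})\qquad\text{whenever }0<\eps<\eps_0.
\]
\end{thm}

Our proof of Theorem~\ref{ThmComplex} starts from the resultant $\prod_{i,j}(\lambda_i(\bA)-\lambda_j(\bB))$, a polynomial of degree $n^2$ in the entries of $\bA$ and $\bB$. One lemma about polynomials then gives both the finiteness of the energy and, for each fixed $n$, the expansion
\[
 \cF_\C(\nu_{n,\eps})=\kappa_n\log(1/\eps)+O(1),\qquad\eps\downarrow0.
\]
Here $n^2\kappa_n$ is the mean order of vanishing of the resultant at a pair of independent Bernoulli matrices. We compute this order at the most likely pair, and elsewhere use only that it lies between $0$ and $n^2$. This is enough to show $\kappa_3>\kappa_2$.

By comparison, \cite{Assiotis} proves two one-sided bounds by different methods. The upper bound combines a spectral density estimate, weak convergence, and convexity of the sum of squared atom masses. The lower bound combines a truncation of the noise, a resolvent estimate, a homotopy count of eigenvalues, and an energy inequality for clusters. None of these steps is needed below.

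The original proof of Theorem~\ref{ThmWigner} is already short, and the gain there is smaller. That proof quotes the logarithmic potential of $\sigma$, its Stieltjes transform, and the positivity of the energy on signed measures of mass zero. We replace these three inputs by the power series of the logarithm, and take the density bound from the Weyl integration formula.

Both examples are due to Assiotis. So are the event used at the end of Section~\ref{SectionWigner} and the idea of comparing constant matrices in dimensions two and three, where the values $1/2$ and $5/9$ appear. Our tools are classical. For the link between resultants and mutual energies see, for instance, \cite{GT}. Lemma~\ref{LemPolynomial} is a Gaussian form of the fact that the Lelong number of $\log|P|$ is the order of vanishing of $P$, and its proof applies Jensen's formula one variable at a time, in the manner of Mahler \cite{Mahler}. Lemma~\ref{LemGap} adapts Haagerup's Chebyshev expansion of the logarithmic kernel, which was applied to energy minimisation in \cite{GP,LP}.

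\section{An elementary logarithmic bound for polynomials}

For a nonzero polynomial $P$ on $\C^m$ and $a\in\C^m$, the order of vanishing $\ord_aP$ is the least total degree of a monomial in $z\mapsto P(a+z)$. Thus $0\leq\ord_aP\leq\deg P$. The next lemma supplies the upper bound, the lower bound, and the finiteness needed for Theorem~\ref{ThmComplex}.

\begin{lem}\label{LemPolynomial}
Let $P$ be a nonzero polynomial on $\C^m$, let $a\in\C^m$, and let $\bg$ be a vector of $m$ independent standard complex Gaussians. Then $\E\log|P(a+\eps\bg)|$ is finite for every $\eps>0$, and
\[
 \E\log|P(a+\eps\bg)|=(\ord_aP)\log\eps+O(1),\qquad\eps\downarrow0.
\]
\end{lem}

\begin{proof}
We may take $a=0$. Put $k=\ord_0P$. The expectation $\E|P(\eps\bg)|$ is finite for every $\eps$, and at most $C\eps^k$ for $\eps\leq1$. Concavity of the logarithm gives the upper bounds.

For the lower bounds, fix a set $S$ of variables. Among the monomials of $P$, keep those whose total degree in the variables of $S$ takes its least value $j$, and call their sum $P_S$. We claim that
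\begin{equation}\label{EqDiscard}
 \E\log|P(\eps\bg)|\geq\E\log|P_S(\eps\bg)|.
\end{equation}
Let $D_w$ multiply the coordinates in $S$ by $w\in\C$. For fixed $z$, the function $f(w)=w^{-j}P(D_wz)$ is a polynomial with $f(0)=P_S(z)$. By Jensen's formula, the mean of $\log|f|$ over the unit circle is at least $\log|f(0)|$, that is,
\[
 \frac1{2\pi}\int_0^{2\pi}\log|P(D_{\ee^{i\theta}}z)|\,\dd\theta\geq\log|P_S(z)|.
\]
Set $z=\eps\bg$ and take expectations. Fubini's theorem applies because the positive parts are integrable, and $D_{\ee^{i\theta}}\bg$ has the law of $\bg$. This proves \eqref{EqDiscard}.

Apply \eqref{EqDiscard} first with $S$ the set of all variables, and then successively with $S$ equal to each single variable. What remains of $P$ is one monomial, of degree $k$ and with some coefficient $b\neq0$. Hence, for every $\eps>0$,
\[
 \E\log|P(\eps\bg)|\geq\log|b|+k\log\eps+k\,\E\log|\bg_1|,
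\]
and $\E\log|\bg_1|=\frac12\int_0^\infty\ee^{-r}\log r\,\dd r$ is finite.
\end{proof}

\section{The Wigner example with semicircular entries}\label{SectionWigner}

Each real $x$ can be written uniquely as $x=u+1/u$ with $0<|u|\leq1$ and $\Im u\geq0$. The number $u$ lies on the unit circle if $|x|\leq2$, and is real otherwise. Put $t(x)=-2\log|u|\geq0$. The following inequality measures the cost of placing mass outside $[-2,2]$.

\begin{lem}\label{LemGap}
We have $\cF_\R(\sigma)=3/4$, and every compactly supported probability measure $\mu$ on $\R$ satisfies
\[
 \cF_\R(\mu)\geq\frac34+\int(\sinh t-t)\,\dd\mu.
\]
\end{lem}

\begin{proof}
Let $x=u+1/u$ and $y=v+1/v$ be independent with law $\mu$, and put $a_k=\E\Re(u^k)$. Since $|1-u\bar v|^2-|u-v|^2=(1-|u|^2)(1-|v|^2)\geq0$,
\begin{equation}\label{EqKernel}
 |x-y|=\frac{|1-uv|\,|u-v|}{|uv|}\leq\frac{|1-uv|\,|1-u\bar v|}{|uv|}.
\end{equation}
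For $s>1$, the power series of the logarithm gives
\[
 \E\log\frac1{|s-uv|\,|s-u\bar v|}=-2\log s+\sum_{k\geq1}\frac{2a_k^2}{ks^k}.
\]
If $|w|\leq1$, then $|s-w|$ decreases as $s\downarrow1$, so by monotone convergence this identity also holds at $s=1$. With \eqref{EqKernel}, it yields
\[
 \cE(\mu)\geq\sum_{k\geq1}\frac{2a_k^2}{k}-\int t\,\dd\mu\geq a_2^2-\int t\,\dd\mu.
\]
Whether $u$ is real or on the unit circle, $x^2/2=1+\Re(u^2)+\sinh t(x)$. Therefore
\[
 \cF_\R(\mu)-\int(\sinh t-t)\,\dd\mu\geq1+a_2+a_2^2=\frac34+\left(a_2+\frac12\right)^2\geq\frac34.
\]
For $\mu=\sigma$ we have $t=0$ and $u=\ee^{i\theta}$, where $\theta$ has density $(1-\cos2\theta)/\pi$ on $[0,\pi]$. Then $a_2=-1/2$, the other $a_k$ with $k\geq1$ vanish, and every inequality above is an equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmWigner}]
As $\sigma$ has mean zero and variance one, the $\bM_n$ are Wigner matrices and $m_2(\rho_n)=n^{-2}\sum_{i,j}\E\mathsf W_{ij}^2=1$. By the Weyl integration formula \cite[Proposition~4.1.1]{AGZ}, the ordered eigenvalues carry Lebesgue measure on real symmetric matrices to a constant multiple of $\prod_{i<j}|\lambda_i-\lambda_j|\,\dd\lambda$ on $\{\lambda_1\leq\cdots\leq\lambda_n\}$. The matrix $\bM_n$ has a bounded density with compact support. Hence so does its vector of eigenvalues, and so does $\rho_n$. Since $\log|x-y|$ is locally integrable on $\R^2$, the energy $\cE(\rho_n)$ is finite.

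By definition $\rho_1=\sigma$, so $\cF_\R(\rho_1)=3/4$. With probability $\pp_0^3$, all entries of $\bM_2$ exceed $3/2$. Testing against the vector $(1,1)$ shows that $\bM_2$ then has an eigenvalue larger than $3$. Thus
\[
 \rho_2((2,\infty))\geq\rho_2((3/\sqrt2,\infty))\geq\pp_0^3/2>0.
\]
For $x>3/\sqrt2$ we have $0<u<1/\sqrt2$, so $t(x)>\log2$. The function $\sinh t-t$ vanishes at $0$, is strictly increasing, and equals $3/4-\log2$ at $t=\log2$. Lemma~\ref{LemGap} now gives the stated gap.
\end{proof}

\section{The Bernoulli example with Gaussian regularisation}

\subsection{The resultant and the small-noise expansion}

Fix $n\geq1$. For $n\times n$ complex matrices $\bA$ and $\bB$, put
\[
 R_n(\bA,\bB)\defeq\det(\bA\otimes\bI-\bI\otimes\bB)
 =\prod_{i,j=1}^n\bigl(\lambda_i(\bA)-\lambda_j(\bB)\bigr).
\]
The second equality is seen by triangularising $\bA$ and $\bB$. Thus $R_n$ is a nonzero homogeneous polynomial of degree $n^2$ in the $2n^2$ entries.

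Let $\bX,\bX',\bG,\bG'$ be independent $n\times n$ matrices, the first two with i.i.d.\ entries distributed as $\mathsf X$ and the last two with i.i.d.\ entries distributed as $\mathsf G$. Then
\[
 \bA=\frac{\bX+\eps\bG}{\sqrt{n(1+\eps^2)}},\qquad
 \bB=\frac{\bX'+\eps\bG'}{\sqrt{n(1+\eps^2)}}
\]
are independent copies of $\bM_{n,\eps}/\sqrt n$, so $\nu_{n,\eps}\otimes\nu_{n,\eps}=\E[\mu_\bA\otimes\mu_\bB]$. Since $\E\mathsf X=0$ and $\E\mathsf X^2=1$, we have $\E\mathsf Y_\eps=0$ and $\E|\mathsf Y_\eps|^2=1$. The Frobenius norm bounds every eigenvalue, so $m_2(\nu_{n,\eps})\leq\E\|\bA\|_{\mathrm F}^2=n$. In particular $\log^+|x-y|$ is integrable for $\nu_{n,\eps}\otimes\nu_{n,\eps}$, and Fubini's theorem gives
\begin{align*}
 \cE(\nu_{n,\eps})&=-\frac1{n^2}\,\E\log|R_n(\bA,\bB)|\\
 &=\frac12\log\bigl(n(1+\eps^2)\bigr)-\frac1{n^2}\,\E\log|R_n(\bX+\eps\bG,\bX'+\eps\bG')|.
\end{align*}
The pair $(\bX,\bX')$ takes finitely many values. Conditioning on it and applying Lemma~\ref{LemPolynomial}, we find that $\cE(\nu_{n,\eps})$ is finite for every $\eps>0$ and that, as $\eps\downarrow0$,
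\begin{equation}\label{EqExpansion}
 \cF_\C(\nu_{n,\eps})=\kappa_n\log\frac1\eps+O(1),
 \qquad
 \kappa_n\defeq\E\left[\frac{\ord_{(\bX,\bX')}R_n}{n^2}\right].
\end{equation}

\subsection{The order of vanishing and comparison}

To compare $\kappa_2$ with $\kappa_3$ we need the order of vanishing only at the most likely value of $(\bX,\bX')$. Let $\bJ$ be the $n\times n$ matrix of ones and let $c=-1/\sqrt{255}$.

\begin{lem}\label{LemOrder}
The order of vanishing of $R_n$ at $(c\bJ,c\bJ)$ is $d=(n-1)^2+1$.
\end{lem}

\begin{proof}
The matrix $c\bJ$ has the eigenvalue $cn\neq0$ once and the eigenvalue $0$ with multiplicity $n-1$. Hence exactly $d$ eigenvalues of the real symmetric matrix $\bK=c\bJ\otimes\bI-\bI\otimes c\bJ$ are zero. Write the determinant
\[
 R_n(c\bJ+\mathbf U,c\bJ+\mathbf V)=\det(\bK+\mathbf U\otimes\bI-\bI\otimes\mathbf V)
\]
in an eigenbasis of $\bK$. Then $d$ of its columns consist of linear forms in $(\mathbf U,\mathbf V)$ with no constant term, so the order is at least $d$. On the line $(\mathbf U,\mathbf V)=(z\bI,0)$ the determinant is $\det(\bK+z\bI\otimes\bI)$, which vanishes to order exactly $d$ at $z=0$.
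\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmComplex}]
We have already computed the mean and variance of $\mathsf Y_\eps$ and shown that the energies are finite. The density of $\mathsf Y_\eps$ is a mixture of two nondegenerate Gaussian densities, so it is strictly positive and real analytic. The bound $|\mathsf Y_\eps|\leq\sqrt{255}+|\mathsf G|$ gives sub-Gaussian tails and all moments.

The random variable averaged in \eqref{EqExpansion} lies in $[0,1]$. On the event $\bX=\bX'=c\bJ$, which has probability $\qq^{2n^2}\geq1-2n^2\pp$, Lemma~\ref{LemOrder} shows that it equals $1/2$ for $n=2$ and $5/9$ for $n=3$. Therefore
\[
 \kappa_2\leq1-\frac12(1-8\pp)=\frac{594}{1152}
 <\frac{595}{1152}=\frac59(1-18\pp)\leq\kappa_3.
\]
By \eqref{EqExpansion}, the difference $\cF_\C(\nu_{3,\eps})-\cF_\C(\nu_{2,\eps})$ tends to $+\infty$ as $\eps\downarrow0$.
\end{proof}

\end{document}
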